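\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage[round]{natbib}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Logarithmic Barrier for Invariant Probabilistic Prediction\\ in the Gaussian Heteroscedastic Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henzi, Shen, Law and B\"uhlmann showed that, in the Gaussian heteroscedastic linear model, the do-interventional distribution has constant risk over mean-preserving interventions under the logarithmic score and the scaled CRPS. We determine how closely a fitted prediction can share this property. Suppose that there are at least two covariates, that the noise scale is not constant, and that $n$ training observations come from fixed Gaussian environments. For every strictly proper scoring rule that admits the invariance, and for every prediction method, the expected worst-case excess risk over centred interventions with bounded second moment is at least of order $1/\log n$ for some value of the location parameter. For the two scores above, with the remaining parameters in a known compact set, we find the exact constant and the second-order term, and attain them by widening the fitted distribution. Excess risk $\epsilon$ then requires a sample size exponential in $1/\epsilon$, although the parameters can be estimated at rate $n^{-1/2}$. In the same setting we find the sharp trade-off between invariance and accuracy, and the critical strength of Gaussian variance interventions, which is of order $(\log n)^{1/2}$ for plug-in predictions and $\log n/(8\log\log n)^{1/2}$ for the best method.
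\end{abstract}

\section{Introduction}

We ask how much data is needed before a fitted probabilistic prediction for $Y\in\bbR$, given covariates $X\in\bbR^d$, is about equally accurate under all interventions in a given class. Invariance is usually proved for a population object, such as the causal function or the do-interventional distribution. What is deployed is an estimate of that object. Its guarantees depend on how estimation error is amplified by interventions that were not seen in training.

For point prediction in a linear model with additive noise, the amplification is mild. If the noise has mean zero and unit variance and $\bbE\|X\|^2\le r^2$ at test time, the mean squared errors of $\hat\beta^\top X$ and of the causal prediction $\beta^\top X$ differ by at most $2r\|\hat\beta-\beta\|+r^2\|\hat\beta-\beta\|^2$, whatever the confounding. A root-$n$ consistent estimator is thus invariant up to $O_P(n^{-1/2})$. The population theory of invariant point prediction is developed by \citet{Peters2016}, \citet{Rothenhausler2021} and \citet{Christiansen2022}, among others.

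For predictive distributions, \citet{Kook2022} extend anchor regression to transformation models, and \citet{Holovchak2026} construct a generative model whose population mean and quantile predictions have invariant residual distributions. Finite-sample limits under distribution shift have been studied in other settings. \citet{Duchi2021} obtain polynomial rates for robustness over divergence balls, and \citet{Kostin2026} quantify the value of causal invariance in linear regression when labelled target data are available. \citet{Ge2024} prove that, for a fixed target distribution and a regular, well-specified model, maximum likelihood attains the minimax excess logarithmic risk, which is of order $1/n$.

The closest work is that of \citet{Henzi2025}. They prove that, in a Gaussian location-scale model, no strictly proper scoring rule gives the do-interventional distribution $\pi^*$ a constant risk under all interventions. They then recover invariance by restricting the problem. If the scale is $\exp(\gamma^\top X)$ and interventions preserve the mean of $X$, the risk of $\pi^*$ is constant under the logarithmic score (LogS) and the scaled continuous ranked probability score (SCRPS) of \citet{Bolin2023}. Finally, they propose invariant probabilistic prediction (IPP) and give conditions under which it is consistent at each fixed covariate value. Their results leave open whether the fitted prediction is nearly invariant.

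We show that these positive results have no uniform version with a polynomial rate. Consider centred interventions with $\bbE\|X\|^2\le r^2$, and fixed Gaussian training environments. Under LogS, with nuisance parameters in a known compact set, the minimax worst-case excess risk is
\begin{equation}\label{eq:headline}
 \frac{r^2\|\gamma\|^2}{2\log n-4\log\log n+O(1)}.
\end{equation}
Up to a factor that reflects the units of the score, the lower bound holds for \emph{every} strictly proper scoring rule under which $\pi^*$ is invariant. It holds even if $\gamma$ and the confounding are known. A bound on the $k$th moment of the test covariates only improves the rate to $(\log n)^{1-k}$. The proof makes quantitative the Gaussian mixture argument of \citet{Henzi2025}, with the posterior distribution of the location parameter as the mixing distribution. The obstruction that their restriction removes from the population problem thus returns through estimation error.

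For LogS and SCRPS we go further. Plug-in predictions, including parametric IPP, have infinite worst-case risk unless they hit the true parameter exactly, whereas an explicit widening of the predictive variance attains the lower bound. One can be more nearly invariant than this prediction by giving up accuracy, and we find the exact first-order trade-off. We also determine how strong a Gaussian variance intervention may be before plug-in predictions fail, and before all methods fail.

\section{Background and setup}

\subsection{Model and interventions}

We use the model of \citet[Example 1]{Henzi2025},
\begin{equation}\label{eq:model}
 X=g(\varepsilon_X),\qquad Y\leftarrow\beta^\top X+\exp(\gamma^\top X)\,\varepsilon_Y .
\end{equation}
Throughout, $d\ge2$, $\gamma\neq0$, and $(\varepsilon_Y,\varepsilon_X)$ is centred Gaussian with positive definite covariance matrix $\Sigma$ and $\bbE\varepsilon_Y^2=1$. We can therefore write
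\[
 \varepsilon_Y=\alpha^\top\varepsilon_X+\tau\xi,\qquad 0<\tau\le1,
\]
where $\xi\sim\cN(0,1)$ is independent of $\varepsilon_X$. The unconfounded case $\alpha=0$ is allowed. An intervention is a function $g$, which may be randomized independently of the noise. The do-interventional distribution is $\pi^*_{y|x}=\cN\{\beta^\top x,\exp(2\gamma^\top x)\}$.

For $k\ge2$ and $r>0$, let $\cP_k(r)$ be the set of distributions of $(X,Y)$ in \eqref{eq:model} with
\[
 \bbE X=0,\qquad \bbE\|X\|^k\le r^k .
\]
This is a subset of the class on which \citet[Section 3.2]{Henzi2025} establish invariance. We use the abbreviations
\[
 s=r\|\gamma\|,\qquad a_k=\frac{(k-1)^{k-1}}{k^k},\qquad \ell=\tfrac12\log n,\qquad L_n=\tfrac12\log n-\log\log n .
\]

\subsection{Training data}

The data are independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, from \eqref{eq:model}. Each may have its own intervention $g_i$, which does not depend on $\beta$. Our general lower bound needs nothing more. The matching upper bounds use the following design.

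\begin{assumption}[Gaussian environments]\label{ass:design}
Each observation comes from one of finitely many fixed environments $X^e=\Gamma^e\varepsilon_X$, and the fraction from environment $1$ is bounded away from zero. The triple $(\gamma,\Sigma,\Gamma^1)$ lies in a known compact set on which $\gamma\ne0$, $\Sigma$ is positive definite and $\Gamma^1$ is invertible.
\end{assumption}

\subsection{Scoring rules and performance measures}

Let $S$ be a proper scoring rule \citep{Gneiting2007} on a class $\mathcal F$ that contains all nondegenerate Gaussian distributions. Smaller scores are better, and expected scores are assumed to exist in $[-\infty,\infty]$. Write $\cR(\pi,P)=\bbE_P\,S(\pi_{y|X},Y)$ for the risk, and define
\[
 H(\mu,\sigma)=\bbE_{Y\sim\cN(\mu,\sigma^2)}S\{\cN(\mu,\sigma^2),Y\},\qquad R^*=H(0,1).
\]
As in \citet{Henzi2025}, a prediction is $(S,\cP)$-invariant if its risk is the same real number for all $P\in\cP$. Under $\mathrm{do}(X=0)$, which belongs to $\cP_k(r)$, the risk of $\pi^*$ is $R^*$ and no prediction does better. So if $\pi^*$ is invariant on $\cP_k(r)$, then $R^*$ is the smallest possible worst-case risk.

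A \emph{method} $\hat\pi$ assigns a distribution $\hat\pi_{y|x}\in\mathcal F$ to the training data and $x$, such that $S(\hat\pi_{y|x},y)$ is jointly measurable. It is a \emph{plug-in} method if $\hat\pi_{y|x}=\cN\{\hat\beta^\top x,\exp(2\hat\gamma^\top x)\}$ for some estimator $(\hat\beta,\hat\gamma)$.

\begin{definition}[Excess risk and invariance gap]
The worst-case excess risk and the invariance gap of a method on $\cP=\cP_k(r)$ are
\begin{align*}
 W_n(\hat\pi)&=\sup_{\beta\in\bbR^d}\bbE_\beta\Big\{\sup_{P\in\cP}\cR(\hat\pi,P)-R^*\Big\},\\
 \Delta_n(\hat\pi)&=\sup_{\beta\in\bbR^d}\bbE_\beta\Big\{\sup_{P\in\cP}\cR(\hat\pi,P)-\inf_{P\in\cP}\cR(\hat\pi,P)\Big\}.
\end{align*}
\end{definition}

Here $\bbE_\beta$ is the (outer) expectation over the training data, and an undefined risk counts as $+\infty$. All parameters other than $\beta$ are held fixed. The lower bounds allow the method to know them, while the methods in the upper bounds know only the compact set in Assumption \ref{ass:design}.

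On Gaussian predictions, LogS and SCRPS both have the form
\begin{equation}\label{eq:form}
 S\{\cN(m,t^2),y\}=c\log t+\psi\{(y-m)/t\},
\end{equation}
where
\[
\begin{array}{lll}
 \text{LogS:} & c=1, & \psi(u)=u^2/2+\tfrac12\log(2\pi),\\[0.3em]
 \text{SCRPS:} & c=1/2, & \psi(u)=\tfrac12\pi^{1/2}\,\bbE|u-\xi|+\tfrac12\log(2\pi^{-1/2}).
\end{array}
\]
In both cases $\psi$ is even, $0\le\psi'(u)\le u$ for $u\ge0$, and $\psi(u)\ge|u|^{2c}/2$. The risk of $\pi^*$ under any centred intervention is $\bbE\psi(\varepsilon_Y)=R^*$.

\subsection{An illustrative example}

The quantity that governs the problem is the ratio of the estimation error to the noise scale,
\begin{equation}\label{eq:w}
 w(x)=n^{-1/2}\|x\|\exp(-\gamma^\top x).
\end{equation}
Suppose for illustration that $\gamma$ is a known unit vector and $\hat\beta\sim\cN(\beta,I/n)$. Under $\mathrm{do}(X=x)$, the expected excess LogS of the plug-in prediction is $w(x)^2/2$. Adding $\|x\|^2/n$ to the predictive variance reduces it to $\frac12\log\{1+w(x)^2\}$.

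Let $n=10^4$, and set $X=-7\gamma$ with probability $1/50$ and $X=\gamma/7$ otherwise, independently of the noise. This intervention lies in $\cP_2(1)$, and the two excess risks are about $59$ and $0.087$. Now let $n=10^8$, and set $X=-15\gamma$ with probability $1/226$ and $X=\gamma/15$ otherwise. This is again in $\cP_2(1)$, and the wider prediction still has excess risk $0.038$.

\section{Limits of invariance in finite samples}

\subsection{Scoring rules that admit invariance}

One might hope to avoid the slow improvement in the example by changing the scoring rule. However, invariance determines the entropy of the rule on all Gaussian distributions, up to three constants. All proofs are in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:entropy}
Let $S$ be strictly proper. Suppose that $\pi^*$ is $\{S,\cP_k(r)\}$-invariant for one $\beta$ that is linearly independent of $\gamma$. Then there are $c>0$ and $c'\in\bbR$ such that
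\begin{equation}\label{eq:entropy}
 H(\mu,\sigma)=R^*+c'\mu+c\log\sigma,\qquad \mu\in\bbR,\ \sigma>0 .
\end{equation}
\end{lemma}

No smoothness or equivariance of $S$ is assumed. For LogS and SCRPS, $c'=0$ and $c$ is as in \eqref{eq:form}.

\subsection{Lower bounds for arbitrary methods}

The training design enters through one number. With $Z_i=-\gamma^\top X_i$, let
\begin{equation}\label{eq:L}
 J=1+\tau^{-2}\sum_{i=1}^nZ_i^2e^{2Z_i},\qquad
 \Lambda=\max\big(1,\tfrac12\bbE\log J\big),\qquad
 L=\max(s,\ \Lambda-\log\Lambda+1).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $S$ be a proper scoring rule that satisfies \eqref{eq:entropy}, and consider any training interventions with $\Lambda<\infty$. The following hold for every method $\hat\pi$ and every $n$.
\begin{enumerate}
\item[(a)] On $\cP_k(r)$,
\[
 W_n(\hat\pi)\ge\frac{c\,a_k s^kL}{L^k+s^k}.
\]
\item[(b)] On $\cP_2(r)$, if $W_n(\hat\pi)\le cK$ for some finite $K\ge s$, then
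\[
 \Delta_n(\hat\pi)\ge\frac{c\,s^2}{4\{K^{1/2}+(K+L)^{1/2}\}^2}.
\]
\end{enumerate}
\end{theorem}

By part (b), no method with finite excess risk is exactly invariant. The test interventions in the proof have at most three support points, and they depend neither on the data nor on $\beta$. They are extremal laws for a moment problem of the kind solved by \citet{Scarf1958}. The other ingredient is the standard expression of Bayes regret as a difference of entropies \citep{Grunwald2004}. Since a Gaussian mixture of Gaussian locations is Gaussian, \eqref{eq:entropy} is all we need to know about $S$.

\begin{corollary}\label{cor:lower}
Let $S$ be as in Lemma \ref{lem:entropy}, and suppose that $\bbE(Z_i^2e^{2Z_i})$ is bounded uniformly in $i$ and $n$. There is a constant $C$ such that, for all large $n$, every method satisfies
\[
 W_n(\hat\pi)\ge c\,a_ks^k(L_n+C)^{1-k}\qquad\text{on }\cP_k(r).
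\]
\end{corollary}

The moment condition holds under Assumption \ref{ass:design}. It also holds when each observation has its own Gaussian environment, with uniformly bounded mean and covariance. Adding such environments therefore does not remove the barrier.

\subsection{Plug-in predictions}

Predictions that stay inside the model do not attain even this rate.

\begin{proposition}\label{prop:plugin}
Let $S$ be LogS or SCRPS. A plug-in method has $\sup_{P\in\cP_k(r)}\cR(\hat\pi,P)=\infty$ whenever $(\hat\beta,\hat\gamma)\ne(\beta,\gamma)$. For all but countably many $\beta$, this occurs with probability one.
\end{proposition}

The proposition covers maximum likelihood, and IPP with the Gaussian heteroscedastic linear parametrization and any penalty.

\section{Widened probabilistic prediction}

We now construct predictions that attain both bounds in Theorem \ref{thm:lower}.

\begin{definition}[Widened prediction]\label{def:wide}
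Given an estimator $(\hat\beta,\hat\gamma)$, the widened prediction is
\[
 \hat\pi^0_{y|x}=\cN\Big\{\hat\beta^\top x,\ \exp\big(2\hat\gamma^\top x+2n^{-1/2}\|x\|^2\big)+n^{-1}\|x\|^2\Big\}.
\]
For $\kappa>0$, the prediction $\hat\pi^\kappa$ is obtained by adding $2(K-\nu\hat\gamma^\top x)_+$ inside the exponential, where
\[
 K=\kappa\ell,\qquad \nu=\kappa^{1/2}/T_\kappa,\qquad T_\kappa=\kappa^{1/2}+(1+\kappa)^{1/2}.
\]
\end{definition}

The term $n^{-1}\|x\|^2$ is the classical allowance for an estimated location; see \citet{Aitchison1975} and, for the benefit of predicting outside the model, \citet{Mourtada2022}. The quadratic term in the exponent prevents error in $\hat\gamma$ from making the predicted scale far too small at distant $x$.

The estimator affects the risk through
\[
 U=n^{1/2}\|\hat\gamma-\gamma\|,\qquad V=n^{1/2}\|\hat\beta-\beta\|,\qquad \Xi=(1+U+V)^2\exp\{U^2/(2n^{1/2})\}.
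\]

\begin{lemma}\label{lem:estimator}
Under Assumption \ref{ass:design}, there is an estimator, computed from environment $1$ alone, for which $\limsup_n\sup_\beta\bbE_\beta\Xi<\infty$.
\end{lemma}

One environment suffices because the heteroscedasticity separates the causal effect from the confounding. This principle is familiar from \citet{Klein2010} and \citet{Lewbel2012}. We do not use the identifiability conditions of \citet{Henzi2025}.

The next result expands the risk of $\hat\pi^0$. The intervention may make $X$ and $\varepsilon_Y$ dependent.

\begin{proposition}\label{prop:expansion}
Let $S$ be LogS or SCRPS, and let $P$ be a centred intervention such that
\[
 q:=n^{-1/8}+P\{w(X)>n^{-1/8}\}+n^{-1/2}\,\bbE_P\|X\|^2\le1 .
\]
Then, for any estimator and with a universal constant $C$,
\[
 -C\,\Xi\,q^{3/4}\ \le\ \cR(\hat\pi^0,P)-R^*-c\,\bbE_P\{\log w(X)\}_+\ \le\ C\,\Xi\,q .
\]
\end{proposition}

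In the theorems below, widened predictions use the estimator of Lemma \ref{lem:estimator}. Any root-$n$ consistent estimator has $\Xi=O_P(1)$ and gives the same upper bounds in probability.

\begin{theorem}[Minimax excess risk]\label{thm:minimax}
Let $S$ be LogS or SCRPS, and let Assumption \ref{ass:design} hold. For all fixed $k\ge2$ and $r>0$,
\[
 \inf_{\hat\pi}W_n(\hat\pi)=\frac{c\,a_k\,s^k}{\{\frac12\log n-\log\log n+O(1)\}^{k-1}}\qquad\text{on }\cP_k(r),
\]
and $W_n(\hat\pi^0)$ has the same expansion.
\end{theorem}

The prediction $\hat\pi^0$ does not depend on $k$, on $r$, or on which of the two scores is used. For $k=2$ and LogS we obtain \eqref{eq:headline}. Since $\exp(2L_n)=n/(\log n)^2$, the expansion determines the necessary sample size up to a constant factor: as $\epsilon\to0$, the smallest $n$ at which excess risk $\epsilon$ is attainable on $\cP_2(r)$ is of order
\[
 \epsilon^{-2}\exp\{c\,r^2\|\gamma\|^2/(2\epsilon)\}.
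\]

Risks can also be equalized by predicting worse where prediction is easy. The next theorem gives the cost of doing so.

\begin{theorem}[Invariance against accuracy]\label{thm:frontier}
Let $S$ be LogS or SCRPS, let Assumption \ref{ass:design} hold, and fix $\kappa\ge0$. On $\cP_2(r)$, every sequence of methods with
\[
 W_n(\hat\pi)\le\{\kappa+o(1)\}\,\frac c2\log n
 \qquad\text{satisfies}\qquad
 \Delta_n(\hat\pi)\ge\frac{\{1+o(1)\}\,c\,s^2}{2\{\kappa^{1/2}+(1+\kappa)^{1/2}\}^2\log n}.
\]
For $\hat\pi^\kappa$, both relations hold with equality.
\end{theorem}

Thus $\hat\pi^0$ has, to first order, the smallest invariance gap among all methods with excess risk $o(\log n)$. Reducing its gap by any fixed factor raises the excess risk from order $1/\log n$ to at least order $\log n$. Theorems \ref{thm:minimax} and \ref{thm:frontier} remain true if the supremum over $\beta$ is restricted to any fixed ball; see Appendix \ref{sec:local}.

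\section{Gaussian variance interventions}

The least favourable interventions so far put small mass far from the origin. We now consider the variance interventions used in the simulations of \citet[Section 5.1]{Henzi2025}. Let $P_n$ be the distribution under $X=\rho_n\varepsilon_X$ with $\rho_n>0$, and let $s_n$ be the standard deviation of $\gamma^\top X$ under $P_n$. The risk of $\pi^*$ is $R^*$ for every $\rho_n$. For fitted predictions there are two critical strengths,
\[
 s_n^{\mathrm{plug}}=\Big(\frac{\log n}{2c}\Big)^{1/2},\qquad s_n^{\mathrm{opt}}=\frac{\log n}{(8\log\log n)^{1/2}} .
\]

\begin{theorem}\label{thm:gaussian}
Let $S$ be LogS or SCRPS, and let Assumption \ref{ass:design} hold.
\begin{enumerate}
\item[(a)] If $\limsup s_n/s_n^{\mathrm{plug}}<1$, every plug-in method with a root-$n$ consistent estimator has $\cR(\hat\pi,P_n)\to R^*$ in probability.
\item[(b)] If $\liminf s_n/s_n^{\mathrm{plug}}>1$, every plug-in method has $\sup_\beta\bbP_\beta\{\cR(\hat\pi,P_n)>M\}\to1$ for each $M<\infty$.
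\item[(c)] If $\limsup s_n/s_n^{\mathrm{opt}}<1$, then $\sup_\beta\bbE_\beta|\cR(\hat\pi^0,P_n)-R^*|\to0$.
\item[(d)] If $\liminf s_n/s_n^{\mathrm{opt}}>1$, every method has $\sup_\beta\bbE_\beta\cR(\hat\pi,P_n)\to\infty$.
\end{enumerate}
\end{theorem}

Up to a factor of order $(\log\log n)^{1/2}$, widening squares the strength of intervention that a fitted model can tolerate.

\section{Discussion}

In the Gaussian heteroscedastic linear model, a root-$n$ consistent estimate of an invariant prediction can be far from invariant, and the best possible repair converges only logarithmically. The cause is that interventions can reach covariate values where the noise is smaller than the estimation error. A positive lower bound on the scale would prevent this, but for LogS and SCRPS it would also destroy the invariance. Indeed, with a general scale function $\sigma^*$ the risk of $\pi^*$ is a constant plus $c\,\bbE\log\sigma^*(X)$, and by the argument for Lemma \ref{lem:entropy} this is constant on $\cP_k(r)$ only if $\log\sigma^*$ is affine.

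Two questions remain open. First, the lower bounds of Theorem \ref{thm:lower} cover every strictly proper rule that admits the invariance, but we have matched them only for LogS and SCRPS. Second, \eqref{eq:L} suggests that designed experiments with a few observations of extremely low noise could do much better than Gaussian environments. Theorem \ref{thm:lower} applies to such designs, and we do not know whether it is sharp for them.

\appendix
\section{Proofs}\label{sec:proofs}

Constants $C$ may change from line to line. They do not depend on $n$, $\beta$, the data or the test intervention. We write
\[
 D(F;\mu,\sigma)=\bbE_{Y\sim\cN(\mu,\sigma^2)}S(F,Y)-H(\mu,\sigma),
\]
which lies in $[0,\infty]$ by propriety whenever $H$ is finite. An intervention is called \emph{simple} if $X$ is centred, takes finitely many values and is independent of the noise. If \eqref{eq:entropy} holds, then $H\{\beta^\top x,\exp(\gamma^\top x)\}-R^*$ is linear in $x$. Hence, for simple interventions,
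\begin{equation}\label{eq:simple}
 \cR(\pi,P)-R^*=\bbE_P\,D\{\pi_{y|X};\beta^\top X,\exp(\gamma^\top X)\}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
The invariant risk equals the risk under $\mathrm{do}(X=0)$, so it is $R^*$, and $R^*$ is finite. Put $\phi(x)=H\{\beta^\top x,\exp(\gamma^\top x)\}-R^*$. Any simple intervention belongs to $\cP_k(r)$ after mixing with enough mass at $0$, and $\phi(0)=0$. Thus $\bbE\phi(X)=0$ for every simple intervention. In particular, $\phi$ is finite.

The centred law on $\{x,-\lambda x\}$ gives $\phi(-\lambda x)=-\lambda\phi(x)$ for $\lambda>0$, so $\phi$ is odd and homogeneous. Equal weights on $x$, $x'$ and $-x-x'$ then give additivity. So $\phi$ is linear. It vanishes on the orthogonal complement of $\{\beta,\gamma\}$, and hence $\phi(x)=c'\beta^\top x+c\gamma^\top x$. Since $x\mapsto(\beta^\top x,\gamma^\top x)$ maps onto $\bbR^2$, \eqref{eq:entropy} follows.

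For the sign of $c$ we use the mixture in the impossibility proof of \citet{Henzi2025}. The law $\cN(0,2)$ is the average of $\cN(\xi,1)$ over $\xi\sim\cN(0,1)$. Strict propriety gives $H(0,2^{1/2})>\bbE H(\xi,1)=R^*$, so $c>0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}

Give $\beta$ the prior $\beta=B\gamma$, where $B\sim\cN(0,1)$ is independent of the noise and the interventions.

\begin{lemma}\label{lem:bayes}
In the setting of Theorem \ref{thm:lower}, fix $x\in\bbR^d$, $m\in\bbR$ and $t\in(0,1]$, and let $z=-\gamma^\top x$. With the expectation taken over the prior and the training data,
\[
 \bbE\,D(\hat\pi_{y|x};\beta^\top x+m,te^{-z})\ge c\,(z-L)_+ .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by $(X_i,Y_i,\varepsilon_{X,i})$, $i\le n$. We have
\[
 e^{Z_i}Y_i-\alpha^\top\varepsilon_{X,i}=-BZ_ie^{Z_i}+\tau\xi_i ,
\]
where the $\xi_i$ are independent standard Gaussian variables, independent of $B$ and of all $(X_j,\varepsilon_{X,j})$. So, given $\mathcal G$, the variable $B$ is Gaussian with variance $1/J$.

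Since $\beta^\top x=-Bz$, the posterior average of the laws $\cN(\beta^\top x+m,t^2e^{-2z})$ is
\[
 \cN(\bar\mu,\ t^2e^{-2z}+z^2/J),\qquad \bar\mu=\bbE(\beta^\top x+m\mid\mathcal G).
\]
The prediction $\hat\pi_{y|x}$ is determined by $\mathcal G$. By propriety, its expected score under this law is at least the entropy of the law. In particular, the negative part of the score is integrable, and Fubini's theorem applies. With \eqref{eq:entropy} we obtain
\begin{align*}
 \bbE\{D(\hat\pi_{y|x};\beta^\top x+m,te^{-z})\mid\mathcal G\}
 &\ge H\{\bar\mu,(t^2e^{-2z}+z^2/J)^{1/2}\}-H(\bar\mu,te^{-z})\\
 &\ge\frac c2\log(1+z^2e^{2z}/J).
\end{align*}
This is nonnegative, which settles the case $z\le L$. For $z>L$, its expectation is at least $c(z+\log z-\Lambda)$. Here $z>L\ge\Lambda/2$, so $\log z\ge\log\Lambda-1$ and $z+\log z-\Lambda\ge z-L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
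Let $x_z=-z\gamma/\|\gamma\|^2$, and let $\bar D(z)$ be the expectation in Lemma \ref{lem:bayes} for $x=x_z$, $m=0$ and $t=1$. Suppose that $Z$ is centred, finitely supported and independent of everything else, with $\bbE|Z|^k\le s^k$. Then $X=x_Z$ is a simple intervention in $\cP_k(r)$. By \eqref{eq:simple}, the excess risk under this intervention, averaged over the prior and the data, is $\bbE\bar D(Z)$. Hence $\bbE\bar D(Z)\le W_n(\hat\pi)$.

(a) Let $z=kL/(k-1)$ and $u=(s/z)^k\le(s/L)^k\le1$. Let $Z=z$ with probability $u/(1+u)$ and $Z=-uz$ otherwise. Then $\bbE Z=0$ and $\bbE|Z|^k=s^k(1+u^{k-1})/(1+u)\le s^k$. Therefore
\[
 W_n(\hat\pi)\ge\frac{c\,u(z-L)}{1+u}=\frac{c\,a_ks^kL^{1-k}}{1+u}\ge\frac{c\,a_ks^kL}{L^k+s^k}.
\]

(b) Put $T=K^{1/2}+(K+L)^{1/2}$, $A=2T(K+L)^{1/2}$ and $A'=2TK^{1/2}$, so that $A+A'=2T^2$. Let $Z$ equal $A$ and $-A'$ with probabilities
\[
 p=\frac{s^2}{A(A+A')},\qquad p'=\frac{s^2}{A'(A+A')},
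\]
and $0$ otherwise. This is possible because $p+p'=s^2/(AA')\le s^2/(16K^2)<1$. We have $\bbE Z=0$ and $\bbE Z^2=s^2$. Compare this intervention with $\mathrm{do}(X=0)$. Since $\bar D(0)\le W_n(\hat\pi)\le cK$,
\begin{align*}
 \Delta_n(\hat\pi)&\ge p\bar D(A)+p'\bar D(-A')-(p+p')\bar D(0)\ge c\{p(A-L-K)-p'K\}\\
 &=\frac{cs^2}{2T^2}\Big(1-\frac{K+L}{A}-\frac{K}{A'}\Big)=\frac{cs^2}{4T^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
We have $\bbE J\le Cn$, so $\Lambda\le\ell+C$ by Jensen's inequality. The function $\Lambda-\log\Lambda$ increases on $[1,\infty)$, and thus
\begin{equation}\label{eq:Lbound}
 L\le L_n+C
\end{equation}
for large $n$. By Lemma \ref{lem:entropy}, Theorem \ref{thm:lower}(a) applies. The function $y\mapsto y/(y^k+s^k)$ decreases on $[s,\infty)$ and is at least $(y+1)^{1-k}$ for large $y$, which gives the claim.
\end{proof}

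\subsection{Proof of Proposition \ref{prop:plugin}}

\begin{proof}
Fix the training data. The standardized residual of a plug-in prediction at $x$ is $u=u_1+u_2$, where
\begin{equation}\label{eq:u12}
 u_1=\varepsilon_Y\exp\{(\gamma-\hat\gamma)^\top x\},\qquad u_2=(\beta-\hat\beta)^\top x\,\exp(-\hat\gamma^\top x).
\end{equation}
Under $\mathrm{do}(X=x)$, the term $u_1$ is symmetric and $u_2$ is constant, so $\bbE|u|\ge\max(\bbE|u_1|,|u_2|)$. By \eqref{eq:form},
\[
 D\{\hat\pi_{y|x};\beta^\top x,\exp(\gamma^\top x)\}\ge c(\hat\gamma-\gamma)^\top x+\tfrac12\max(\bbE|u_1|,|u_2|)-C .
\]
If $\hat\gamma\ne\gamma$, choose a unit vector $v$ with $(\gamma-\hat\gamma)^\top v>0$. If $\hat\gamma=\gamma$ and $\hat\beta\ne\beta$, choose it with $\gamma^\top v<0$ and $(\beta-\hat\beta)^\top v\ne0$. In both cases the divergence at $x=\lambda v$ grows exponentially in $\lambda$. For $\lambda\ge r$, put mass $(r/\lambda)^k/2$ at each of $\pm\lambda v$ and the rest at $0$. This simple intervention is in $\cP_k(r)$, and by \eqref{eq:simple} its risk tends to infinity with $\lambda$.

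Given all $(X_i,\varepsilon_{X,i})$, the responses are Gaussian with positive variances. So the laws $\bbP_\beta$ of the training data are mutually absolutely continuous. The events $\{\hat\beta=\beta\}$ are disjoint for different $\beta$. All but countably many of them are therefore null under $\bbP_0$, and hence under $\bbP_\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:estimator}}

\begin{proof}
We combine two standard devices, minimum distance estimation \citep{Yatracos1985} and the median of block estimates \citep{Nemirovsky1983}. In environment $1$,
\[
 X\sim\cN(0,\Omega),\qquad Y\mid X=x\sim\cN\big(\beta^\top x+e^{\gamma^\top x}\alpha_1^\top x,\ \tau^2e^{2\gamma^\top x}\big),
\]
where $\alpha_1^\top=\alpha^\top(\Gamma^1)^{-1}$. Let $f_\vartheta$ be the joint density, with $\vartheta=(\beta,\gamma,\alpha_1,\tau,\Omega)$ in the open set where $\gamma\ne0$, $\tau>0$ and $\Omega$ is positive definite. All components other than $\beta$ lie in a known compact set.

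\emph{Step 1: identification.} Because $\gamma\ne0$, an identity $b^\top x+e^{\gamma^\top x}a^\top x\equiv0$ forces $a=b=0$. The law of $X$ determines $\Omega$, the conditional variance determines $(\tau,\gamma)$, and the conditional mean then determines $(\beta,\alpha_1)$. So $\vartheta\mapsto f_\vartheta$ is injective.

Its derivative is injective too. A directional derivative of $\log f_\vartheta(x,y)$ is a quadratic polynomial in $y$. If it vanishes identically, then so do the derivatives of the conditional variance, the conditional mean and the density of $X$. With dots denoting the direction, this gives first $\dot\tau/\tau+\dot\gamma^\top x\equiv0$, then $\dot\beta^\top x+e^{\gamma^\top x}\dot\alpha_1^\top x\equiv0$, and $\dot\Omega=0$. Hence the direction is zero.

\emph{Step 2: bounded $\beta$.} Let $\vartheta$ range over a compact set $\Theta$. Enumerate the bounded boxes in $\bbR^{d+1}$ with rational corners, and let $F_j(\vartheta)$ be the probability of the $j$th box, a smooth function of $\vartheta$. We claim that, for some $N$,
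\[
 \max_{j\le N}|F_j(\vartheta)-F_j(\vartheta')|\ge\|\vartheta-\vartheta'\|/N,\qquad\vartheta,\vartheta'\in\Theta .
\]
Otherwise, take a violating pair for each $N$. Pass to a subsequence along which both points and the unit vector in the direction of their difference converge. The two limit points agree in every $F_j$, so they coincide by Step 1. Every $F_j$ then has derivative zero at this point in the limiting direction. The directional derivative of $f_\vartheta$ is continuous and integrates to zero over all rational boxes, so it vanishes, contradicting Step 1.

Given $m$ observations with box frequencies $\hat F_j$, let $\hat\vartheta$ be a measurable minimizer of $\max_{j\le N}|\hat F_j-F_j(\cdot)|$ over $\Theta$. Then $\|\hat\vartheta-\vartheta\|\le2N\max_{j\le N}|\hat F_j-F_j(\vartheta)|$, and Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
 \bbP(\|\hat\vartheta-\vartheta\|>t)\le2N\exp\{-mt^2/(2N^2)\},\qquad t>0.
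\end{equation}

\emph{Step 3: unbounded $\beta$.} Divide half of the observations from environment $1$ into $m'$ blocks of size $d+2$, where $m'$ is of order $n$. Let $b_j$ be the least squares estimate in block $j$, with design matrix $\mathbf X$. The inverse Wishart mean gives $\bbE\,\mathrm{tr}(\mathbf X^\top\mathbf X)^{-1}=\mathrm{tr}\,\Omega^{-1}$, and $e^{\gamma^\top X}\varepsilon_Y$ has bounded second moment. By the Cauchy--Schwarz inequality, $\bbE\|b_j-\beta\|\le C_0$ for a known constant $C_0$.

Let $\tilde\beta$ be the coordinatewise median of the $b_j$, and let $t_0=16C_0$. If $\|\tilde\beta-\beta\|_\infty>t$, at least half of the blocks have $\|b_j-\beta\|>t$. Markov's inequality and a union bound over subsets of blocks give
\begin{equation}\label{eq:median}
 \bbP(\|\tilde\beta-\beta\|_\infty>t)\le2^{m'}(C_0/t)^{m'/2}=2^{-m'}(t_0/t)^{m'/2},\qquad t\ge t_0 .
\end{equation}
Apply Step 2 to the other half of the observations, with responses $Y-\tilde\beta^\top X$ and with the location parameter restricted to $[-t_0,t_0]^d$. This yields $\hat\gamma$. Adding $\tilde\beta$ to the location estimate yields $\hat\beta$.

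By compactness $U\le Cn^{1/2}$, so $\Xi\le(1+U+V)^2e^{CU}$. On the event $\|\tilde\beta-\beta\|_\infty\le t_0$, the bound \eqref{eq:tail} holds conditionally on $\tilde\beta$. There $U$ and $V$ have uniformly sub-Gaussian tails, and the contribution to $\bbE\Xi$ is bounded. On the complement, $\Xi\le Cn(1+\|\tilde\beta-\beta\|)^2\exp(Cn^{1/2})$. By \eqref{eq:median}, its contribution is $O\{n\exp(Cn^{1/2})2^{-m'}\}=o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:expansion}}

We first derive pointwise bounds for all $\hat\pi^\kappa$, with $K=\nu=0$ when $\kappa=0$. Fix the training data, write $w=w(x)$ and $\varepsilon=\varepsilon_Y$, and define
\[
 G=(K-\nu\gamma^\top x)_+,\qquad \zeta=\chi(\hat\gamma^\top x)-\chi(\gamma^\top x)+n^{-1/2}\|x\|^2,\qquad\delta=U^2/(4n^{1/2}),
\]
where $\chi(y)=y+(K-\nu y)_+$. Since $\chi$ is $1$-Lipschitz,
\begin{equation}\label{eq:zeta}
 \zeta\ge n^{-1/2}(\|x\|^2-U\|x\|)\ge-\delta,\qquad|\zeta|\le n^{-1/2}(1+U)(1+\|x\|^2).
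\end{equation}
Let $\theta$ be the ratio of the predicted standard deviation to $\exp(\gamma^\top x)$. Then $\theta^2=e^{2G+2\zeta}+w^2$. The standardized residual is $u=(\varepsilon+m)/\theta$, where $m=(\beta-\hat\beta)^\top x\,e^{-\gamma^\top x}$ satisfies $|m|\le Vw$. By \eqref{eq:form},
\begin{equation}\label{eq:diff}
 S(\hat\pi^\kappa_{y|x},Y)-S(\pi^*_{y|x},Y)=c\log\theta+\psi(u)-\psi(\varepsilon).
\end{equation}
Replacing $\zeta$ by $0$ changes $\log\theta$ by at most $|\zeta|$. Since $G\ge0$, the difference $\frac12\log(e^{2G}+w^2)-\max(G,\log w)$ lies between $0$ and $\min(1,w)$. Hence
\begin{equation}\label{eq:theta}
 |\log\theta-\max(G,\log w)|\le|\zeta|+\min(1,w).
\end{equation}
Moreover $\theta^2\ge e^{-2\delta}(e^{2G}+w^2)$. Using the Cauchy--Schwarz inequality for the first bound, and dropping $w^2$ from the denominator for the second, we get
\begin{equation}\label{eq:u}
 u^2\le e^{2\delta}(\varepsilon^2+V^2),\qquad u^2\le e^{2\delta}(e^{-G}|\varepsilon|+Vw)^2 .
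\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
Here $G=0$. Put $\eta=n^{-1/8}$. By \eqref{eq:zeta} and \eqref{eq:theta},
\[
 |\bbE_P\log\theta-\bbE_P(\log w)_+|\le C\,\Xi\,q .
\]
The properties of $\psi$ give
\[
 -(\varepsilon^2-u^2)_+/2\le\psi(u)-\psi(\varepsilon)\le(u^2-\varepsilon^2)_+/2 .
\]

For the right side, use the first bound in \eqref{eq:u} when $w>\eta$. When $w\le\eta$, the second bound gives $u^2\le e^{2\delta}\{\varepsilon^2+\eta(\varepsilon^2+2V^2)\}$. Also $e^{2\delta}-1\le2\delta e^{2\delta}\le\Xi\eta$. Together,
\[
 (u^2-\varepsilon^2)_+\le C\,\Xi\,\{\eta(1+\varepsilon^2)+1(w>\eta)\},
\]
which has expectation at most $C\Xi q$.

For the left side, $u^2\ge\theta^{-2}(\varepsilon^2-2|\varepsilon|Vw)$. We have
\[
 1-\theta^{-2}\le\min(1,2\log\theta)\le\min(1,2|\zeta|+w^2),\qquad w\theta^{-2}\le e^{2\delta}\min(1,w).
\]
With $Q=\min\{1,\ w+n^{-1/2}(1+\|x\|^2)\}$, it follows that $(\varepsilon^2-u^2)_+\le C\,\Xi\,(1+\varepsilon^2)Q$. Now $0\le Q\le1$ and $\bbE_PQ\le2q$, and $\varepsilon$ is standard Gaussian under every intervention. H\"older's inequality gives $\bbE_P\{(1+\varepsilon^2)Q\}\le Cq^{3/4}$. Taking expectations in \eqref{eq:diff} completes the proof.
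\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
The lower bound is Corollary \ref{cor:lower}. For the upper bound, let $z=-\gamma^\top x$ and $v=\|\gamma\|\|x\|$. Then $|z|\le v$, and $\bbE_Pv^k\le s^k$ on $\cP_k(r)$. From $\log v\le\log\ell+v/\ell$ we obtain
\begin{equation}\label{eq:logw}
 \log w=z+\log\|x\|-\ell\le z+v/\ell-L_n+C\le(1+1/\ell)v-(L_n-C).
\end{equation}
For $y\ge0$ and $A>0$, maximizing $(y-A)/y^k$ shows that
\begin{equation}\label{eq:hinge}
 (y-A)_+\le a_ky^kA^{1-k}.
\end{equation}
Hence, for large $n$ and uniformly on $\cP_k(r)$,
\[
 \bbE_P(\log w)_+\le a_k(1+1/\ell)^ks^k(L_n-C)^{1-k}.
\]
By \eqref{eq:logw}, for large $n$ the inequality $v\le\ell/2$ implies $w\le e^{-\ell/4}=n^{-1/8}$. Markov's inequality gives $q=O(\ell^{-k})$ uniformly on $\cP_k(r)$. Proposition \ref{prop:expansion} and Lemma \ref{lem:estimator} now yield
\[
 W_n(\hat\pi^0)\le c\,a_ks^kL_n^{1-k}\{1+O(1/L_n)\}=c\,a_ks^k\{L_n+O(1)\}^{1-k}.\qedhere
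\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower}(b) with $K=\max\{s,W_n(\hat\pi)/c\}\le\{\kappa+o(1)\}\ell$. By \eqref{eq:Lbound}, this gives $\Delta_n(\hat\pi)\ge\{1+o(1)\}cs^2/(4\ell T_\kappa^2)$, as claimed.

For $\kappa=0$, the preceding proof with $k=2$ gives $q=O(\ell^{-2})$ and
\[
 0\le\bbE_P(\log w)_+\le\{1+o(1)\}s^2/(4\ell),
\]
uniformly on $\cP_2(r)$. Both remainders in Proposition \ref{prop:expansion} are $O(\Xi\ell^{-3/2})$, so the claim follows from Lemma \ref{lem:estimator}.

Let $\kappa>0$, with $K$ and $\nu<1/2$ as in Definition \ref{def:wide}, and with $z$ and $v$ as above. The event $\mathcal A=\{v\le\min(\kappa,1/2)\ell\}$ has $P(\mathcal A^c)=O(\ell^{-2})$. On $\mathcal A$, for large $n$, we have $G\ge K/2$ and $w\le n^{-1/8}$, so \eqref{eq:u} gives
\[
 u^2\le2\Xi(e^{-K}\varepsilon^2+n^{-1/4}).
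\]
On $\mathcal A^c$ we use $u^2\le\Xi(1+\varepsilon^2)$ and H\"older's inequality. Thus $\bbE_Pu^2=O(\Xi\ell^{-3/2})$. Since $0\le\psi(u)-\psi(0)\le u^2/2$, relations \eqref{eq:zeta}--\eqref{eq:theta} imply
\[
 \cR(\hat\pi^\kappa,P)=\psi(0)+c\,\bbE_P\max(G,\log w)+O(\Xi\ell^{-3/2}),
\]
uniformly on $\cP_2(r)$. As $\bbE_Pz=0$, we have $\bbE_P\max(G,\log w)=K+\bbE_Pf$, where
\[
 f=\max(G,\log w)-K-\nu z=\max\{0,\ -\nu z-K,\ \log w-\nu z-K\}.
\]
By \eqref{eq:logw}, $\log w-\nu z\le(1-\nu+1/\ell)v-L_n+C$. Apply \eqref{eq:hinge} with $k=2$, and use $\nu^2=\kappa/T_\kappa^2$ and $(1-\nu)^2=(1+\kappa)/T_\kappa^2$:
\[
 0\le f\le v^2\max\Big\{\frac{\nu^2}{4K},\ \frac{(1-\nu+1/\ell)^2}{4(K+L_n-C)}\Big\}=\frac{\{1+o(1)\}v^2}{4\ell T_\kappa^2}.
\]
With Lemma \ref{lem:estimator}, we conclude that $W_n(\hat\pi^\kappa)=cK+O(1)$ and $\Delta_n(\hat\pi^\kappa)\le\{1+o(1)\}cs^2/(4\ell T_\kappa^2)$.
\end{proof}

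\subsection{Restriction of $\beta$ to a ball}\label{sec:local}

Only the lower bounds in Theorems \ref{thm:minimax} and \ref{thm:frontier} need an argument. Let $\beta_0$ be the centre of the ball. Use the prior $\beta=\beta_0+B\gamma$, with $B$ uniform on $[-h,h]$ and $h>0$ small enough. Let $M$ be the maximum of the posterior density of $B$ given $\mathcal G$.

Condition on all $(X_i,\varepsilon_{X,i})$. If $J=1$, then $M=1/(2h)$. Otherwise, there is a sufficient statistic with law $\cN\{B,1/(J-1)\}$; denote its density by $\varphi(\cdot-B)$. By Bayes' formula, the conditional expectation of $M$ is
\[
 \frac1{2h}\int\sup_{|b|\le h}\varphi(y-b)\,dy=\frac1{2h}+\Big(\frac{J-1}{2\pi}\Big)^{1/2}\le CJ^{1/2}.
\]
Jensen's inequality gives $\bbE\log M\le\Lambda+C$.

For $z>0$, the posterior predictive law of $Y$ under $\mathrm{do}(X=x_z)$ has a density bounded by $M/z$. Its LogS entropy is therefore at least $\log(z/M)$. For independent $Y,Y'$ from this law, $\bbE|Y-Y'|\ge z/(4M)$, so its SCRPS entropy is at least $1+\frac12\log\{z/(4M)\}$. Both scores are proper on a class that contains this law. As in Lemma \ref{lem:bayes}, we obtain $\bar D(z)\ge c(z+\log z-\Lambda)-C$, and hence $\bar D(z)\ge c(z-L-C)_+$ for all $z$. The proof of Theorem \ref{thm:lower} now applies with $L+C$ in place of $L$, which leaves \eqref{eq:Lbound} intact. \qed

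\subsection{Proof of Theorem \ref{thm:gaussian}}

\begin{proof}
For (a) and (b), put $p=2c\in\{1,2\}$. Let $\|\cdot\|_p$ be the $L^p(P_n)$ norm with the training data fixed. Let $\langle b\rangle$ be the standard deviation of $b^\top X$ under $P_n$. This is $\rho_n$ times a fixed norm of $b$, and $\langle\gamma\rangle=s_n$. Since $X$ is centred, the risk of a plug-in method is $\bbE\psi(u)$, with $u=u_1+u_2$ from \eqref{eq:u12}. Exponential tilting of the Gaussian law of $X$ gives
\[
 \|u_2\|_p=\langle\hat\beta-\beta\rangle\exp(p\langle\hat\gamma\rangle^2/2)\,\|\xi+m\|_p\qquad\text{for some }|m|\le p\langle\hat\gamma\rangle .
\]
By symmetry and the triangle inequality, $\|\xi\|_p\le\|\xi+m\|_p\le1+|m|$.

(a) For some $\eta>0$ and large $n$, $ps_n^2\le(1-\eta)\log n$. Both $\langle\hat\gamma-\gamma\rangle$ and $\langle\hat\beta-\beta\rangle$ are $O_P(s_nn^{-1/2})$. Hence $\langle\hat\gamma\rangle^2=s_n^2+o_P(1)$ and $\|u_2\|_p=O_P(n^{-\eta/2}\log n)$. By the Cauchy--Schwarz inequality, $\|u_1-\varepsilon_Y\|_p=o_P(1)$. So $\|u-\varepsilon_Y\|_p=o_P(1)$. The claim follows because $\psi$ is quadratic for $p=2$ and Lipschitz for $p=1$.

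(b) Suppose that the risk is at most $M$, and let constants depend on $M$. Then $\|u\|_p\le C$, since $\psi(u)\ge|u|^p/2$. Given $X$, the residual $u$ is Gaussian with standard deviation $\tau\exp\{(\gamma-\hat\gamma)^\top X\}$, so
\[
 \|u\|_p\ge\tau\|\xi\|_p\exp(p\langle\hat\gamma-\gamma\rangle^2/2).
\]
Thus $\langle\hat\gamma-\gamma\rangle\le C$. This gives $\|u_1\|_p\le C$ and therefore $\|u_2\|_p\le C$. As $\langle\hat\gamma\rangle\ge s_n-C$ and $\rho_n\to\infty$, for large $n$ we find
\[
 \|\hat\beta-\beta\|\le\epsilon_n:=C\exp\{-p(s_n-C)^2/2\}=o(n^{-1/2}).
\]
Under the prior of Lemma \ref{lem:bayes}, the posterior density of $B$ is at most $J^{1/2}$. The event in the last display therefore has probability at most $2\epsilon_n\bbE J^{1/2}/\|\gamma\|$, which tends to zero because $\bbE J\le Cn$.

For (c) and (d), let $Z=-\gamma^\top X\sim\cN(0,s_n^2)$, and note that $s_n^{\mathrm{opt}}\sim\ell/(2\log\ell)^{1/2}$.

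(c) We have $w=\|X\|e^{Z-\ell}$ and $\bbE\|X\|^2=O(s_n^2)=o(\ell^2)$. So
\[
 P_n(w>n^{-1/8})\le P_n(Z>\ell/2)+P_n(\|X\|>n^{1/8})\to0,
\]
and $q\to0$. With $y=\ell-2\log\ell$, we have $(\log w)_+\le(Z-y)_++\|X\|/\ell^2$. The second term has vanishing expectation. For some $\eta\in(0,1)$ and large $n$, $s_n\le(1-\eta)\ell/(2\log\ell)^{1/2}$, and therefore
\[
 \bbE(Z-y)_+\le s_n\exp\{-y^2/(2s_n^2)\}\le\ell^{\,1-(1-\eta)^{-2}+o(1)}\to0 .
\]
Proposition \ref{prop:expansion} and Lemma \ref{lem:estimator} give the claim.

(d) Under $P_n$ and given $X=x$, the response is Gaussian with mean $\beta^\top x+e^{\gamma^\top x}\alpha^\top x/\rho_n$ and standard deviation $\tau e^{\gamma^\top x}$. The entropy of this law, averaged over $X$, is $R^*+c\log\tau$. Apply Lemma \ref{lem:bayes} with $t=\tau$ and any fixed $r$. By \eqref{eq:Lbound}, $L\le\ell$ for large $n$, so
\[
 \sup_\beta\bbE_\beta\cR(\hat\pi,P_n)\ge R^*+c\log\tau+c\,\bbE(Z-\ell)_+ .
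\]
The last expectation increases with $s_n$. For some $\eta>0$ and large $n$, $s_n\ge\bar s:=(1+\eta)\ell/(2\log\ell)^{1/2}$. Hence
\[
 \bbE(Z-\ell)_+\ge\bar s\,\bbP(\xi\ge1+\ell/\bar s)=\ell^{\,1-(1+\eta)^{-2}+o(1)}\to\infty .\qedhere
\]
\end{proof}

\end{document}
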